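# SOFTMIN ENERGY MINIMIZATION CAN BE EXPONENTIALLY FASTER THAN ADAPTIVE TEMPERATURE CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Softmin swarm gives each particle a learning rate that depends on the other particles and can be negative. Its known advantage is a smaller barrier than that of Langevin dynamics at the same vanishing noise, which leaves open whether a better choice of temperature would do as well. We construct landscapes on which it would not. Fix a compact range of swarm sizes, inverse temperatures, and noise levels of order $1/d$. We give smooth objectives in dimension $2d+1$, with Hessian bounded independently of $d$, on which $n\ge2$ Softmin particles drawn uniformly from a cylinder come within $\varepsilon$ of the minimum value with probability at least $1-2^{1-n}-\varepsilon$. For large $d$, the number of gradient evaluations they need is independent of $d$. On the same objectives, an overdamped swarm with nonnegative scalar learning rates and isotropic noise needs exponentially many particles or exponentially large accumulated noise, even if rates and temperatures are chosen adaptively with full knowledge of the objective. Exponential lower bounds also hold for noiseless swarms, and for particles whose signed rate and temperature are fixed functions of their own value. The separation survives small $C^2$ perturbations, and its order $e^{\Theta(d)}$ is the largest possible in this setting. The landscapes are designed for the purpose and the constants are very large. Methods with momentum, attraction or resampling are not covered.

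## 1 INTRODUCTION

Many gradient methods for non-convex optimization differ only in how they set two numbers for each particle: a learning rate and a temperature. Simulated Annealing reads them from a clock, replica exchange from a ranking of the particles, and optimal temperature control from a Bellman equation. In all three the drift points downhill.

The Softmin swarm does not obey this restriction. It is studied by Agazzi et al. (2025) and in the manuscript *Global Optimization via Softmin Energy Minimization*, which we cite as [S]. For an objective $f$ and particles $\mathbf x=(x_1,\dots,x_n)$, put

$$w_k=\frac{e^{-\beta f(x_k)}}{\sum_je^{-\beta f(x_j)}},\qquad J_\beta=\sum_kw_kf(x_k),\qquad A_k=nw_k\big[1-\beta(f(x_k)-J_\beta)\big].\tag{1}$$

The noisy gradient flow of $nJ_\beta$ is

$$\mathrm dx_k=-A_k(\mathbf x)\nabla f(x_k)\,\mathrm dt+\sqrt{2\sigma}\,\mathrm dB^k_t.\tag{2}$$

A particle that lags far enough behind the others has $A_k<0$ and climbs.

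Theorem 3.4 of [S] bounds the quasipotential between adjacent basins by $O(1/\beta)$, and compares it with the barrier of Langevin dynamics at the same small noise. That comparison does not allow the competitor to heat up. The experiments do not settle the matter either. At $\beta=10$, replacing $A_k$ by $(A_k)_+$ or $|A_k|$ costs little and sometimes helps, while at $\beta=2$ the sign seems to matter ([S], Appendix E.5.4). We ask how large the advantage of (2) can be against competitors that are free to choose their rates and temperatures, and which features of (2) it requires.

**Contributions.**

- **Dimension-free optimization.** For any compact range of $(n,\beta,\sigma d)$ with $n\ge2$, we build one family of landscapes that Softmin solves from a uniform start in time independent of the dimension, throughout that range. So does its Euler–Maruyama scheme with a small dimension-free step (Theorem 2.2, part 1).
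- **Ascent, coupling and noise all contribute.** On these landscapes the cost becomes exponential if the rates are kept nonnegative, if each particle follows a time-independent rule of its own value, or if the noise is removed (parts 2–4). The first case includes every adaptive temperature control and both ablations of [S].
- **The order is optimal.** With dimension-free smoothness and a minimizer inside a convex starting region of bounded diameter, no separation can exceed $e^{O(d)}$ (Proposition 2.3).

Longer proofs are collected in Appendix A.

### 1.1 Related work

**Temperature control and swarms.** Gao et al. (2022) optimize the temperature of a Langevin diffusion over adapted controls. Replica exchange (Dong & Tong, 2021), landscape modification (Choi & Wang, 2023) and swarm-based annealing (Ding et al., 2024) are particular rules with nonnegative rates. Our first lower bound covers all of these. Chaudru de Raynal et al. (2021) show that repulsive interactions can reduce exit times. Like the cap of [S], that is a small-noise result in fixed dimension.

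**Lower bounds and separations.** Wegener (2005) separates annealing from every fixed temperature, and Chen et al. (2023) prove lower bounds for adaptive annealing on independent-set instances. In continuous spaces, Ben Arous et al. (2020) and Bandeira et al. (2022) derive long hitting times from entropic barriers. Our obstructions are also entropic, but they hold uniformly over large classes of dynamics. Ma et al. (2019) show that no algorithm is fast on all smooth non-convex objectives. Their instances defeat every method, whereas ours must remain easy for (2). We know of no earlier superpolynomial separation in the dimension between Softmin and adaptive temperature control.

**Signed rates and borrowed tools.** Negative rates also arise from multicanonical weights (Berg & Neuhaus, 1992) and in contour SGLD (Deng et al., 2020). Hiding an optimum behind bad values is the idea of deceptive problems (Goldberg, 1989). We use the method of summary statistics for the high-dimensional limit (Ben Arous et al., 2022), and the Dirichlet principle as it is used in metastability (Bovier & den Hollander, 2015).

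## 2 THE SEPARATION THEOREM

Let $D=2d+1$ and write $x=(v,y,z)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$, with

$$p=|y|^2/2,\qquad q=|z|^2/2.$$

All particles start independently from the uniform law $\nu$ on the cylinder

$$\Omega=\{|v|\le1,\ p+q\le2R\}.$$

The target is $\mathcal T=\{f\le-1/2\}$, and $\tau$ is the first time at which some particle lies in it. The norm $\|\cdot\|_{C^2}$ is the largest of the suprema of the absolute value, the Euclidean norm of the gradient, and the operator norm of the Hessian.

Given an integer $\Lambda\ge2$, we call the parameters of (2) *admissible* if

$$2\le n\le\Lambda,\qquad \Lambda^{-1}\le\beta\le\Lambda,\qquad \sigma=\theta/d\ \text{ with }\ \Lambda^{-1}\le\theta\le1.$$

The substitution $(f,\beta,\sigma,t)\mapsto(cf,\beta/c,c\sigma,t/c)$ preserves (2), so the bound $\theta\le1$ is only a normalization.

**Definition 2.1 (Competitors).** A *gradient swarm* consists of $N$ particles solving

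$$\mathrm dx_k=-a_k(t)\nabla f(x_k)\,\mathrm dt+\sqrt{2\sigma_k(t)}\,\mathrm dB^k_t,\tag{3}$$

where the scalars $a_k$ and $\sigma_k\ge0$ are progressively measurable and locally integrable. They may depend on $f$ and on the whole history of the swarm. The swarm is

- *ascent-free* if $a_k\ge0$;
- *autonomous* if $a_k$ and $\sigma_k$ are smooth deterministic functions of $f(x_k)$ alone, with $0<\sigma_k\le\bar\sigma$ (a particle that explodes is discarded);
- *noiseless* if $\sigma_k=0$.

Ascent-free swarms include restarts, since a particle can wait with $a_k=\sigma_k=0$ until it is needed. They include exchanges of positions, which amount to exchanges of coefficients.

**Theorem 2.2 (Exponential separation).** *Fix $\Lambda\ge2$ and $\varepsilon\in(0,1/4)$. There are positive constants $R,L,T,\eta_0,\varepsilon_0,d_0$ and a smooth function $g$ of three variables with the following properties. For every $d\ge d_0$, the function $F(x)=g(v,p,q)$ has minimum $-1$, attained in $\Omega$. Every smooth $f$ with $\|f-F\|_{C^2}\le\varepsilon_0$ has Hessian bounded by $L$ and satisfies:*

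1. ***(Softmin.)*** *For all admissible parameters, with probability at least $1-2^{1-n}-\varepsilon$, some particle of (2) reaches $\{f\le-1+\varepsilon\}\subset\mathcal T$ by time $T$. The same holds for the Euler–Maruyama scheme with any step $\eta\le\eta_0$.*

2. ***(No ascent.)*** *For every ascent-free swarm,*
$$\mathbb P(\tau\le t)\le(2N+V)\,e^{-d/20},\qquad V=\mathbb E\sum_k\int_0^t\sigma_k(s)\,\mathrm ds.$$
*The bound also holds for the first $t$ steps of any scheme*
$$x_k^{i+1}=x_k^i-\alpha_{k,i}\nabla f(x_k^i)+\sqrt{2s_{k,i}}\,\xi_{k,i},\qquad \xi_{k,i}\sim\mathcal N(0,I_D),$$
*in which $\alpha_{k,i}\in[0,\eta_0]$ and $s_{k,i}\ge0$ are chosen before the fresh noise $\xi_{k,i}$ is drawn. In that case $V=\mathbb E\sum_k\sum_{i<t}s_{k,i}$.*

3. ***(No interaction.)*** *For every autonomous swarm, with rates of either sign,*
$$\mathbb P(\tau\le t)\le N\big(2+\sqrt{\bar\sigma t}\big)e^{-d/20}.$$

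4. ***(No noise.)*** *For every noiseless swarm, with rates of either sign,*
$$\mathbb P(\tau<\infty)\le2Ne^{-d/20}.$$

Thus Softmin needs about $nT/\eta_0$ evaluations of $f$ and $\nabla f$, however large $d$ is. A swarm in any of the three classes, with size, running time and noise intensities at most $e^{d/100}$, succeeds with probability at most $3e^{-d/50}$.

**Proposition 2.3 (Optimal order).** *Let $\Omega\subset\mathbb R^D$ be a convex body with uniform law $\nu$. If $\|\nabla^2f\|\le L$ and $f$ has a global minimizer $x_*\in\Omega$, then*

$$\nu\big(f\le f(x_*)+\varepsilon\big)\ge\lambda^D,\qquad \lambda=\min\Big\{1,\frac{\sqrt{2\varepsilon/L}}{\operatorname{diam}\Omega}\Big\}.$$

*Proof.* The set $x_*+\lambda(\Omega-x_*)$ lies in $\Omega$ and has measure $\lambda^D$. On it, $f-f(x_*)\le\frac L2|x-x_*|^2\le\varepsilon$. □

When $L$ and $\operatorname{diam}\Omega$ are dimension-free, a swarm of $e^{O(d)}$ particles therefore succeeds at time zero. Applied to $F$, this shows that parts 2–4 are sharp up to the constant in the exponent.

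## 3 THE LANDSCAPE AND THE SOFTMIN TRAJECTORY

In high dimension, noise makes $p$ and $q$ grow at the same, almost deterministic, speed. We hide the minimum where $q$ is much larger than $p$. To get there, a particle must let $q$ grow while something holds $p$ back. In our landscape the obstacle is a cliff on which $f$ *drops* as $p$ increases, so only an ascending particle is held back.

We need three bounds on the pre-factor. The first is a variant of Remark C.2 of [S]. Put

$$\kappa=\frac1{2\Lambda},\qquad C_0=\Lambda(\Lambda+2),\qquad C_1=C_0e^{5\kappa}.$$

**Lemma 3.1 (Pre-factor bounds).** *Let $n,\beta$ be admissible, $m=\min_jf(x_j)$ and $u_k=f(x_k)-m$. Then:*

1. $|A_k|\le C_0e^{-\kappa u_k}$;
2. *if $u_k\le1/(4\Lambda)$, then $A_k\ge1/2$;*
3. *if $u_k\ge C_0$, then $A_k\le-e^{-\Lambda u_k}$.*

### 3.1 Construction

Fix a smooth nondecreasing $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, $S'\le2$ and $S'(1/2)\ge1$. Set

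$$\ell=\frac{16\Lambda C_1e^\kappa}{\kappa},\qquad p_*=25e^\ell,\qquad q_*=100p_*,\qquad R=3q_*,$$

$$Q=p+2q,\qquad \Psi=\log\frac{1+q}{1+p},\qquad G=Q+5R\,S(\Psi-2).$$

The function $G$ is a quadratic bowl with a raised terrace where $q\gg p$. Subscripts $v,p,q$ denote partial derivatives. Let

$$M=4q_*+\max_{[0,2q_*]^2}\big(|pG_p|+|qG_q|\big).$$

Choose $H\ge C_0+5$ so large that

$$e^{-\kappa H}\le\min\Big\{e^{-4\kappa}-e^{-5\kappa},\ \frac1{8\Lambda C_1M}\Big\},\tag{4}$$

and then put

$$U=H+1+\max_{[0,2q_*]^2}G,\qquad \delta=\min\Big\{\frac\varepsilon\Lambda,\ \frac1{100\Lambda C_0},\ e^{-\Lambda U}\Big\}.\tag{5}$$

The *cliff* is

$$K=S(q-3)\,S(q_*+1-q)\Big[1-S\Big(\frac{p-20}\delta\Big)\Big].$$

We add it to $G$, and dig a *trap* of depth $H$ at the bottom of the bowl, on the side $v>0$:

$$g_0=H+G+K-H\,S\Big(\frac v\delta\Big)\Big[1-S\Big(\frac{Q-4}\delta\Big)\Big].$$

Finally, the global minimum is placed in the *well*

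$$\mathcal W=\{|v|<3,\ 25<p<2p_*+1,\ q_*-1<q<2q_*+1\}.$$

The smooth cutoff

$$\chi=S(3-|v|)\,S\Big(\frac{\log(p/25)}\ell\Big)S(2p_*+1-p)\,S(q-q_*+1)\,S(2q_*+1-q)$$

vanishes outside $\mathcal W$ (we set $\chi=0$ at $p=0$). Define $g$ by

$$e^{-\kappa g}=(1-\chi)e^{-\kappa g_0}+\chi e^\kappa.\tag{6}$$

From now on $\varepsilon_0\le1/4$, and $C$ denotes constants that depend only on $\Lambda$ and $\varepsilon$.

**Lemma 3.2 (Geometry of the landscape).**

1. *We have $g\ge-1$, with equality where $\chi=1$, and $\mathcal T\subset\mathcal W$. On $\overline{\mathcal W}$ we have $\Psi>3$ and $p+q<R$. On $\partial\mathcal W$ we have $F\ge H+5R$.*
2. *The first derivatives of $g$ are bounded. The gradient and Hessian of $F-Q$ on $\mathbb R^D$ are bounded by $C$.*
3. *Let $\Sigma=\{x\in\Omega:p+q\ge R,\ q\le2p\}$. Then $\Psi\le\log2$ on $\Sigma$, $F=H+Q$ near $\Sigma$, and $\nu(\Sigma^c)\le2e^{-d/20}$.*

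### 3.2 The high-dimensional limit

As $d\to\infty$, the statistics $\mathbf Z_t=(v_k,p_k,q_k)_{k\le n}$ of (2) follow

$$\dot v_k=-A_kg_v,\qquad \dot p_k=\theta-2A_kp_kg_p,\qquad \dot q_k=\theta-2A_kq_kg_q.\tag{7}$$

Here the derivatives are taken at $(v_k,p_k,q_k)$, and $A_k$ is computed from the values of $g$. Put $T=\Lambda R$.

**Lemma 3.3 (Dimension-free approximation).** *Run (2), or its continuously interpolated Euler–Maruyama scheme with step $\eta\le1$; for (2) put $\eta=0$. Let $\mathbf z_t$ solve (7) from the particles' own initial $v_k$ and from $p_k=q_k=R$. For all admissible parameters,*

$$\mathbb E\Big[1\wedge\sup_{t\le T}|\mathbf Z_t-\mathbf z_t|\Big]\le C\big(\varepsilon_0+\sqrt\eta+d^{-1/2}\big).$$

**Proposition 3.4 (The limit reaches the minimum).** *Start (7) with admissible parameters and $p_k=q_k=R$. Suppose that every $v_k$ lies in $[-1,0]\cup[\delta,1]$ and that both intervals are occupied. Then the particles with $v_k\le0$ reach $\{g=-1\}$ before time $T$.*

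We call these particles *explorers*, and the others *anchors*. The trajectory has four stages:

1. All particles descend the bowl together.
2. The anchors fall into the trap, which makes the explorers' rate small and negative.
3. The explorers expand, and the cliff holds $p$ below $21$ while $q$ grows to $q_*$.
4. The cliff ends, and the growth of $p$ carries the explorers into the well.

In the last stage the negative rate resists the descent. The interpolation (6) keeps this resistance weaker than the push of the noise, whatever the depth of the well.

## 4 LOWER BOUNDS

### 4.1 Swarms without ascent

The band $\mathcal B=\{2\le\Psi\le3\}$ separates $\Sigma$ from the well. On it, descent and noise both push $\Psi$ down, so no mixture of the two can help.

**Lemma 4.1 (A one-way band).** *Let $d\ge7$. Then $|\nabla\Psi|\le1$ everywhere, and on $\mathcal B$,*

$$\nabla\Psi\cdot\nabla f\ge1,\qquad \Delta\Psi+\tfrac d4|\nabla\Psi|^2\le0,\qquad |\nabla\Psi|\,|\nabla f|\le C.$$

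**Proposition 4.2 (Crossing probability).** *Let $d\ge7$, and let $\mathrm dX=b_t\,\mathrm dt+\sqrt{2\sigma_t}\,\mathrm dB_t$ be an Itô process with $b_t\cdot\nabla\Psi(X_t)\le0$ whenever $X_t\in\mathcal B$. Then*

$$\mathbb P\Big(\sup_{s\le t}\Psi(X_s)\ge3\Big)\le\mathbb P\big(\Psi(X_0)>2\big)+Cd^2e^{-d/8}\,\mathbb E\int_0^t\sigma_s\,\mathrm ds.$$

### 4.2 Swarms without interaction

The band need not stop a particle that is allowed to ascend. The next theorem, which applies to any smooth landscape, gives a different obstruction. If a small well has a rim above the starting values, a particle must pass through those values again in order to enter it. A rule that sees only the value cannot distinguish the two passages.

**Theorem 4.3 (Cold-start bound for autonomous rules).** *Let $f\in C^\infty(\mathbb R^D)$, let $\nu$ be a probability with density at most $\rho$, and let $b_0<b_1<b_2$. Assume that:*

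- *$\mathcal W$ is bounded and open, $f>b_2$ on $\partial\mathcal W$, and $|\Delta f|\le L'$ on $\mathcal W$;*
- *$\Sigma$ is compact and disjoint from $\overline{\mathcal W}$, and the image of $\nu|_\Sigma$ under $f$ has density at most $\gamma\mathbf 1_{[b_1,b_2]}$.*

*Let $a,s$ be smooth real functions with $0<s\le\bar\sigma$, and let*

$$\mathrm dX=-a(f(X))\nabla f(X)\,\mathrm dt+\sqrt{2s(f(X))}\,\mathrm dB_t,\qquad X_0\sim\nu.$$

*The probability that $X$ hits $\mathcal W\cap\{f\le b_0\}$ by time $t$, before any explosion, is at most*

$$\nu(\Sigma^c)+e\sqrt{\gamma L'\rho\,|\mathcal W|\,\bar\sigma t}.$$

*Remark 4.4 (The role of the interaction).* The channel of [S, Section 3] freezes $n-1$ particles, so the remaining one follows an autonomous rule. By part 3 of Theorem 2.2, that rule fails from a uniform start, at whatever level the others are frozen. The advantage proved here thus depends on the anchors *changing* level while the explorers are under way.

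Time-independence is essential in part 3. Give a single particle the explorer's rate from (7) as a prescribed signed schedule. If it starts with $v\le0$, the proof of Lemma 3.3 shows that it tracks the explorer. The interaction produces this schedule from constant parameters.

## 5 CONCLUSION

On suitable high-dimensional landscapes, two Softmin particles solve at dimension-free cost, and with probability close to $1/2$, a problem that is exponentially hard for every ascent-free gradient swarm. The sign change of the effective learning rate therefore cannot in general be replaced by temperature control. Fixed rules of a particle's own value and noiseless dynamics fail on the same landscapes. Under dimension-free smoothness and diameter, no larger order of separation is possible.

### 5.1 Limitations and future work

Theorem 2.2 is an existence result and does not explain the benchmarks of [S]. The constants $L$, $T$, $1/\eta_0$, $1/\varepsilon_0$ and $d_0$ are far too large for simulation, and the swarm size is bounded before the landscape is chosen. The result concerns first entry into the target, on $\mathbb R^D$ and without projection onto a box.

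The lower bounds assume scalar rates and isotropic noise, and only part 2 is proved for discrete schemes. They do not cover momentum, the attraction terms of CBO and PSO, resampling, or signed rules with memory such as contour SGLD. Extending them to these methods is open, as is finding a natural objective with the same behavior.

## AI use statement

The text and proofs were produced by an AI system. They have not been checked by a human referee or a proof assistant.

## Reproducibility statement

Section 3.1 specifies the landscape. No argument relies on numerical simulation.

## References

[S] Anonymous. Global optimization via Softmin energy minimization. Manuscript under review at ICLR 2027.

A. Agazzi, V. Carlei, M. Romito, and S. Saviozzi. Global optimization via Softmin energy minimization. arXiv:2509.17815, 2025.

A. S. Bandeira, A. Maillard, R. Nickl, and S. Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. arXiv:2209.02001, 2022.

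G. Ben Arous, R. Gheissari, and A. Jagannath. Algorithmic thresholds for tensor PCA. *Annals of Probability*, 48(4), 2020.

G. Ben Arous, R. Gheissari, and A. Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. In *NeurIPS*, 2022.

B. A. Berg and T. Neuhaus. Multicanonical ensemble: A new approach to simulate first-order phase transitions. *Physical Review Letters*, 68(1), 1992.

A. Bovier and F. den Hollander. *Metastability: A Potential-Theoretic Approach*. Springer, 2015.

P.-E. Chaudru de Raynal, M. H. Duong, P. Monmarché, M. Tomašević, and J. Tugaut. Reducing exit-times of diffusions with repulsive interactions. arXiv:2110.13230, 2021.

Z. Chen, D. Mikulincer, D. Reichman, and A. S. Wein. Time lower bounds for the Metropolis process and simulated annealing. arXiv:2312.13554, 2023.

M. C. H. Choi and Y. Wang. Improved Langevin Monte Carlo for stochastic optimization via landscape modification. arXiv:2302.03973, 2023.

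W. Deng, G. Lin, and F. Liang. A contour stochastic gradient Langevin dynamics algorithm for simulations of multi-modal distributions. In *NeurIPS*, 2020.

Z. Ding, M. Guerra, Q. Li, and E. Tadmor. Swarm-based gradient descent meets simulated annealing. arXiv:2404.18015, 2024.

J. Dong and X. T. Tong. Replica exchange for non-convex optimization. *Journal of Machine Learning Research*, 22, 2021.

X. Gao, Z. Q. Xu, and X. Y. Zhou. State-dependent temperature control for Langevin diffusions. *SIAM Journal on Control and Optimization*, 60(3), 2022.

D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

D. E. Goldberg. *Genetic Algorithms in Search, Optimization, and Machine Learning*. Addison-Wesley, 1989.

I. Karatzas and S. E. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 2nd edition, 1991.

Y.-A. Ma, Y. Chen, C. Jin, N. Flammarion, and M. I. Jordan. Sampling can be faster than optimization. *Proceedings of the National Academy of Sciences*, 116(42), 2019.

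I. Wegener. Simulated annealing beats Metropolis in combinatorial optimization. In *ICALP*, 2005.

## A TECHNICAL PROOFS

### A.1 Proofs of Section 3

*Proof of Lemma 3.1.* Since $1\le\sum_je^{-\beta u_j}\le n$, we have

$$e^{-\beta u_k}\le nw_k\le ne^{-\beta u_k},\qquad 0\le\beta(J_\beta-m)\le\sum_j\beta u_je^{-\beta u_j}\le\Lambda.$$

The bracket in (1) equals $1-\beta u_k+\beta(J_\beta-m)$. Therefore

$$|A_k|\le\Lambda(1+\beta u_k+\Lambda)e^{-\beta u_k}\le C_0e^{-\beta u_k/2},$$

where we used $(1+r)e^{-r/2}\le2$ for $r\ge0$. As $\beta/2\ge\kappa$, part 1 follows. In part 2 we have $\beta u_k\le1/4$, so $A_k\ge\frac34e^{-1/4}>\frac12$. In part 3 we have $\beta u_k\ge\Lambda+2$, so the bracket is at most $-1$ and $A_k\le-e^{-\beta u_k}\le-e^{-\Lambda u_k}$. □

*Proof of Lemma 3.2.* *Part 1.* We have $g_0\ge Q\ge0$, so (6) gives $g\ge-1$, with equality where $\chi=1$. This includes $(v,p,q)=(0,p_*,q_*)$, which lies in $\Omega$. Outside $\mathcal W$ we have $F=g_0\ge0$ and hence $f\ge-1/4$. Thus $\mathcal T\subset\mathcal W$. On $\overline{\mathcal W}$,

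$$e^\Psi\ge\frac{q_*}{2p_*+2}>48>e^3,\qquad p+q\le2p_*+2q_*+2<R.$$

So on $\overline{\mathcal W}$ the terrace has its full height, and the trap vanishes because $Q>5$. Since $\chi=0$ on $\partial\mathcal W$, we get $F\ge H+5R$ there.

*Part 2.* Outside a bounded set of $(p,q)$ we have $g-Q=H+5R\,S(\Psi-2)$. The derivatives $\Psi_p,\Psi_q$, and the gradient and Hessian of $\Psi$ on $\mathbb R^D$, are bounded by absolute constants. On the bounded set, the first two derivatives of $g$ are bounded uniformly in $v$, because $g$ does not depend on $v$ when $v\ge3$ or when $v\le-3$. The chain rule produces terms such as $g_py$, $g_pI$ and $g_{pq}yz^\top$, whose norms there are bounded independently of $d$.

*Part 3.* On $\Sigma$ we have $\Psi\le\log2$ and $p\ge R/3$. The terrace, cliff, trap and well therefore all vanish near $\Sigma$. By scaling in $\mathbb R^{2d}$, $\nu(p+q<R)=2^{-d}$. The direction of $(y,z)$ is uniform, so for independent chi-square variables $\xi,\xi'$ with $d$ degrees of freedom,

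$$\nu(q>2p)=\mathbb P(\xi>2\xi')\le\mathbb Ee^{(\xi-2\xi')/8}=(8/9)^{d/2}.$$

Both probabilities are at most $e^{-d/20}$. □

*Proof of Lemma 3.3.* Write (7) as $\dot{\mathbf z}=\mathbf b(\mathbf z)$. The field $\mathbf b$ is smooth, jointly in $\beta$ and $\theta$, and it preserves $p_k,q_k\ge0$. By Lemmas 3.1(1) and 3.2(2) it grows at most linearly. Hence $|\mathbf z_t|\le C$ on $[0,T]$. Let $\tau_1$ be the minimum of $T$ and the first time at which $|\mathbf Z_t-\mathbf z_t|\ge1$. Before $\tau_1$, all particles have norm at most $C$.

Let $\underline t=\eta\lfloor t/\eta\rfloor$, with $\underline t=t$ if $\eta=0$. The interpolated scheme is (2) with its drift evaluated at $\mathbf x_{\underline t}$. The pre-factors are smooth functions of $\beta$ and of the $n$ values. So, before $\tau_1$, this drift differs from the Softmin drift for $F$ at $\mathbf x_t$ by at most $C(\varepsilon_0+|\mathbf x_t-\mathbf x_{\underline t}|)$. Moreover,

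$$\mathbb E\big[|\mathbf x_t-\mathbf x_{\underline t}|\,\mathbf 1_{t<\tau_1}\big]\le C\eta+\sqrt{2\sigma nD\eta}\le C\sqrt\eta.$$

Since $\sigma\Delta p=\sigma\Delta q=\theta$, Itô's formula gives, for $t\le\tau_1$,

$$\mathbf Z_t=\mathbf Z_0+\int_0^t\big(\mathbf b(\mathbf Z_s)+\mathbf e_s\big)\,\mathrm ds+\mathbf M_t,\qquad \mathbb E\int_0^{\tau_1}|\mathbf e_s|\,\mathrm ds\le C(\varepsilon_0+\sqrt\eta).$$

The martingale $\mathbf M$ has quadratic variation at most $C\sigma$ up to $\tau_1$. By Doob's inequality, $\mathbb E\sup_{t\le\tau_1}|\mathbf M_t|\le Cd^{-1/2}$.

Under $\nu$, the variable $((p+q)/2R)^d$ is uniform on $[0,1]$, and $p/(p+q)$ has the $\mathrm{Beta}(d/2,d/2)$ law. Hence $\mathbb E|\mathbf Z_0-\mathbf z_0|\le Cd^{-1/2}$. Grönwall's inequality now bounds $\mathbb E\sup_{t\le\tau_1}|\mathbf Z_t-\mathbf z_t|$ by $C(\varepsilon_0+\sqrt\eta+d^{-1/2})$. This supremum is at least $1\wedge\sup_{t\le T}|\mathbf Z_t-\mathbf z_t|$. □

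*Proof of Proposition 3.4.* On each of the intervals $[-1,0]$ and $[\delta,1]$ we have $g_v=0$. Thus every $v_k$ is constant and, by uniqueness, particles in the same interval share one trajectory $(p,q)$. We use the subscripts $\mathrm e$ for explorers and $\mathrm a$ for anchors, and write $m=\min(g_{\mathrm e},g_{\mathrm a})$.

On $\{Q\le6\}$ the cliff, terrace and well vanish. There

$$g_{\mathrm e}=H+Q_{\mathrm e},\qquad g_{\mathrm a}=Q_{\mathrm a}+H\,S\big((Q_{\mathrm a}-4)/\delta\big).$$

If $4\le Q_{\mathrm a}\le4+\delta$ and $u_{\mathrm a}\le1/(4\Lambda)$, then Lemma 3.1(2) gives

$$\dot Q_{\mathrm a}=3\theta-2A_{\mathrm a}\Big(1+\frac H\delta S'\Big)(p_{\mathrm a}+4q_{\mathrm a})\le3-Q_{\mathrm a}\le-1.\tag{8}$$

When $Q_{\mathrm a}=4$ and $g_{\mathrm e}\ge4$, we have $u_{\mathrm a}=0$ and (8) applies. Consequently,

$$\text{the anchors cannot leave }\{Q\le4\}\text{ while }g_{\mathrm e}\ge4.\tag{9}$$

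*Step 1: common descent.* Consider

$$p(t)=\tfrac\theta2+\big(R-\tfrac\theta2\big)e^{-2t},\qquad q(t)=\tfrac\theta4+\big(R-\tfrac\theta4\big)e^{-4t}.$$

Along this curve $q\le p$, so it avoids the terrace and the well. Also $p\ge Re^{-2t}$, whence $q\le\frac14+p^2/R$. In particular $q<3$ whenever $p\le21$, so the curve avoids the cliff.

Let $t_1$ be the first time at which $Q=4+\delta$. Since $Q\le1+3Re^{-2t}$, we have $t_1\le\frac12\log R$. Up to $t_1$, both kinds of particle see the value and gradient of $H+Q$ along the curve. Equal values give $A_k=1$, so the curve solves (7) for all particles on $[0,t_1]$.

*Step 2: the anchors fall.* While $Q_{\mathrm e}\le6$, Lemma 3.1(1) gives $|\dot Q_{\mathrm e}|\le3+24C_0\le25C_0$. By (5),

$$|Q_{\mathrm e}-(4+\delta)|\le\frac1{4\Lambda}\qquad\text{on }[t_1,t_1+\delta].$$

On this interval, whenever $Q_{\mathrm a}\in[4,4+\delta]$, we have $g_{\mathrm a}-g_{\mathrm e}\le Q_{\mathrm a}-Q_{\mathrm e}\le1/(4\Lambda)$, and (8) applies. Hence $Q_{\mathrm a}$ reaches $4$ at some time $t_2\le t_1+\delta$. At that time $Q_{\mathrm e}<5$.

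*Step 3: along the cliff.* From now on $(p,q)$ denotes the explorers' position. Let $t_3$ be the first time after $t_2$ at which $p=25$ or $q=q_*+1$. Until then $\chi=0$, so $H\le g_{\mathrm e}\le U$. By (9) we have $m=g_{\mathrm a}\in[0,4]$, and therefore $C_0\le H-4\le u_{\mathrm e}\le U$. Lemma 3.1, (4) and (5) give

$$-\frac1{8\Lambda M}\le A_{\mathrm e}\le-\delta.$$

In this region $|pG_p|+|qG_q|+|qK_q|\le M$ and $K_p\le0$. As $\theta\ge1/\Lambda$, it follows that

$$\dot q\ge\frac\theta2,\qquad \dot p\le\frac{3\theta}2-2\delta p|K_p|.\tag{10}$$

In particular $q$ increases and $\dot p\le3\dot q$. Thus $p\le17$ until $q$ reaches $4$.

For $4\le q\le q_*$ and $p=20+\delta/2$, we have $|K_p|\ge1/\delta$, so (10) gives $\dot p<0$. Hence $p<21$ until $q=q_*$, and then $p<24$ until $q=q_*+1$. We conclude that

$$q(t_3)=q_*+1,\qquad p(t_3)<24,\qquad t_3-t_2\le2\Lambda(q_*+1).$$

*Step 4: into the well.* On the rectangle $\mathcal R=[0,p_*]\times[q_*+1,2q_*]$ we have $g_0=H+G$ and $\chi=S(\ell^{-1}\log(p/25))$. So $\chi_q=0$ and $0\le p\chi_p\le2/\ell$. Differentiating (6), and using (4) and the definition of $\ell$, we obtain

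$$e^{-\kappa g}\big(|pg_p|+|qg_q|\big)\le e^{-\kappa H}M+\frac{2e^\kappa}{\kappa\ell}\le\frac1{4\Lambda C_1}.$$

If $m\le5$, then Lemma 3.1(1) gives $|A_{\mathrm e}|\le C_1e^{-\kappa g_{\mathrm e}}$. Hence

$$\dot p,\ \dot q\in[\theta/2,\,3\theta/2]\qquad\text{whenever }(p,q)\in\mathcal R\text{ and }m\le5.\tag{11}$$

Choose $p^\circ\in(25,p_*)$ at which $\chi=e^{-6\kappa}$. In $\mathcal R$, for $p\le p^\circ$, (4) and (6) give

$$e^{-\kappa g}\le e^{-\kappa H}+e^{-5\kappa}\le e^{-4\kappa},$$

that is, $g\ge4$. So, until $p$ first reaches $p^\circ$, (9) gives $m\le4$. For $p\ge p^\circ$, (6) gives $e^{-\kappa g}\ge e^{-5\kappa}$, so $m\le g_{\mathrm e}\le5$ wherever the anchors are. In particular $\dot p>0$ at $p^\circ$, and $p$ cannot return below $p^\circ$.

Thus the velocity bounds (11) hold as long as the explorers are in $\mathcal R$. They give $q\le q_*+1+3p_*<2q_*$. The explorers therefore reach the side $p=p_*$ within time $2\Lambda p_*$, and there $\chi=1$ and $g=-1$. The total time is at most

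$$\tfrac12\log R+1+2\Lambda(q_*+1+p_*)<\Lambda R=T.\qquad\square$$

### A.2 Proofs of Section 4

*Proof of Lemma 4.1.* Direct computation gives

$$|\nabla\Psi|^2=\frac{2q}{(1+q)^2}+\frac{2p}{(1+p)^2}\le1,$$

$$\Delta\Psi=\frac d{1+q}-\frac{2q}{(1+q)^2}-\frac d{1+p}+\frac{2p}{(1+p)^2}.$$

On $\mathcal B$ we have $e^2(1+p)\le1+q\le e^3(1+p)$. Hence

$$(1+p)|\nabla\Psi|^2\le2(1+e^{-2}),\qquad (1+p)\Delta\Psi\le2-(1-e^{-2})d.$$

It follows that $(1+p)\big(\Delta\Psi+\frac d4|\nabla\Psi|^2\big)\le2-0.29d\le0$, which is the second inequality. The third follows because Lemma 3.2(2) gives $|\nabla f|\le C\sqrt{1+p}$ on $\mathcal B$.

For the first, note that $F=H+Q+5R\,S(\Psi-2)+K$ near $\mathcal B$. For any function $\phi(p,q)$,

$$\nabla\Psi\cdot\nabla\phi=\frac{2q}{1+q}\phi_q-\frac{2p}{1+p}\phi_p.$$

The term $Q$ contributes at least $4(1-e^{-2})-2>1.4$. The terrace contributes $5RS'|\nabla\Psi|^2\ge0$. For the cliff, $K_p\le0$ everywhere, while $K_q<0$ requires $q>q_*$ and $p<21$, and hence $\Psi>3$. So its contribution on $\mathcal B$ is nonnegative. Replacing $F$ by $f$ changes the sum by at most $\varepsilon_0\le1/4$. □

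*Proof of Proposition 4.2.* Let $\zeta(r)=S(2r-4)e^{d(r-3)/4}$. This function is smooth and nondecreasing, vanishes for $r\le2$, and has $\zeta(3)=1$. The drift of $\zeta(\Psi(X_t))$ is

$$\zeta'\,b_t\cdot\nabla\Psi+\sigma_t\big(\zeta'\Delta\Psi+\zeta''|\nabla\Psi|^2\big).$$

It vanishes where $\Psi\le2$, and its first term is nonpositive on $\mathcal B$. We bound the bracket with Lemma 4.1.

- Where $5/2\le\Psi\le3$, we have $\zeta''=\frac d4\zeta'$, so the bracket is nonpositive.
- Where $2\le\Psi\le5/2$, we have $\zeta'\Delta\Psi\le0$ and $|\zeta''|\le Cd^2e^{-d/8}$.

Until $\Psi$ reaches $3$, the drift is therefore at most $Cd^2e^{-d/8}\sigma_t$. On the event $\{\Psi(X_0)\le2\}$, the nonnegative process $\zeta(\Psi(X_t))$ starts at $0$, and it equals $1$ when $\Psi$ reaches $3$. Stop it at that time, localize its martingale part, take expectations and apply Fatou's lemma. □

*Proof of Theorem 4.3.* We may assume that $t>0$ and that the set to be hit is nonempty. Let $\Phi'=a/s$. Then $X_t=Y_{\int_0^ts(f(X_r))\mathrm dr}$, where $Y$ has generator

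$$\mathcal L=\Delta-\Phi'(f)\nabla f\cdot\nabla=e^{\Phi(f)}\nabla\cdot\big(e^{-\Phi(f)}\nabla\big).$$

By Sard's theorem, $f$ has a regular value $b\in(b_0,b_1)$. The set $E=\mathcal W\cap\{f\le b\}$ is compact and has smooth boundary. It suffices to bound the probability that $Y$ hits $E$ by time $\bar t=\bar\sigma t$.

*Step 1: a variational problem.* Take an open ball $\mathbb B\supset\overline{\mathcal W}\cup\Sigma$ and put $O=\mathbb B\setminus E$. Choose a smooth function $c$ with $0\le c\le1/\bar t$, $c=0$ on $\mathcal W$ and $c=1/\bar t$ on $\Sigma$. Consider

$$\mathcal L\phi=c\phi\ \text{ in }O,\qquad \phi=1\ \text{ on }\partial E,\qquad \phi=0\ \text{ on }\partial\mathbb B.$$

The domain is bounded and smooth, the coefficients are smooth, and $c\ge0$. This problem therefore has a unique solution in $C^2(\overline O)$ (Gilbarg & Trudinger, 2001, Theorem 6.14). Let $\tau_O$ be the exit time of $Y$ from $O$. The Feynman–Kac formula (Karatzas & Shreve, 1991, Section 5.7) gives

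$$\phi(x)=\mathbb E_x\Big[e^{-\int_0^{\tau_O}c(Y_r)\mathrm dr};\,Y_{\tau_O}\in E\Big]\ge e^{-1}\,\mathbb P_x\big(\tau_O\le\bar t,\ Y_{\tau_O}\in E\big).\tag{12}$$

Integration by parts shows that $\phi$ minimizes

$$\mathcal E(\psi)=\int_O\big(|\nabla\psi|^2+c\psi^2\big)e^{-\Phi(f)}\,\mathrm dx$$

among Lipschitz functions with the same boundary values.

*Step 2: a test function.* Let $I=[b_1,b_2]$ and $Z=\int_Ie^{\Phi(r)}\mathrm dr$, and define

$$h(x)=\mathbf 1_{\mathcal W}(x)\,\frac1Z\int_{I\cap[f(x),\infty)}e^{\Phi(r)}\,\mathrm dr.$$

Because $f>b_2$ on $\partial\mathcal W$, the function $h$ is Lipschitz with compact support in $\mathcal W$. Also $0\le h\le1$, and $h=1$ near $E$. Almost everywhere in $\mathcal W$ we have $\nabla h=-Z^{-1}e^{\Phi(f)}\mathbf 1_I(f)\nabla f$, and so

$$|\nabla h|^2e^{-\Phi(f)}=-Z^{-1}\nabla h\cdot\nabla f.$$

Since $ch=0$, integration by parts gives

$$\frac1{\bar t}\int_\Sigma\phi^2e^{-\Phi(f)}\,\mathrm dx\le\mathcal E(\phi)\le\mathcal E(h)=\frac1Z\int_{\mathcal W}h\,\Delta f\,\mathrm dx\le\frac{L'|\mathcal W|}Z.\tag{13}$$

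*Step 3: the rule cancels.* The density assumption gives $\int_\Sigma e^{\Phi(f)}\mathrm d\nu\le\gamma Z$. By the Cauchy–Schwarz inequality and (13),

$$\Big(\int_\Sigma\phi\,\mathrm d\nu\Big)^2\le\int_\Sigma\phi^2e^{-\Phi(f)}\mathrm d\nu\int_\Sigma e^{\Phi(f)}\mathrm d\nu\le\frac{\rho\bar tL'|\mathcal W|}Z\cdot\gamma Z.$$

The right-hand side depends neither on $\Phi$ nor on $\mathbb B$. Combine it with (12), let $\mathbb B$ increase to $\mathbb R^D$, and add $\nu(\Sigma^c)$ for the remaining starting points. □

### A.3 Proof of Theorem 2.2

Lemma 3.2 gives the statement about the minimum and a dimension-free bound $L$ on $\nabla^2f$. Below we decrease $\varepsilon_0$ and $\eta_0$, and increase $d_0$, finitely many times, in a way that depends only on $\Lambda$ and $\varepsilon$.

*Part 1.* The $v_k$ are independent and uniform on $[-1,1]$. The hypothesis of Proposition 3.4 therefore fails with probability at most

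$$2^{1-n}+n\delta/2\le2^{1-n}+\varepsilon/2.$$

When it holds, let $t_*<T$ be the time at which the limiting explorers reach $g=-1$. Both $g$ and $t\mapsto\mathbf z_t$ are Lipschitz. So at time $t_*$, or at the last grid time not exceeding it, an actual explorer satisfies

$$f\le-1+\varepsilon_0+C\eta+C\sup_{t\le T}|\mathbf Z_t-\mathbf z_t|.$$

Take $\varepsilon_0,\eta_0$ small and $d_0$ large. By Lemma 3.3 and Markov's inequality, the right-hand side then exceeds $-1+\varepsilon$ with probability at most $\varepsilon/2$.

*Part 2.* By Lemma 4.1, the drift $-a_k\nabla f$ satisfies the hypothesis of Proposition 4.2. By Lemma 3.2, $\mathcal T\subset\{\Psi>3\}$ and $\nu(\Psi>2)\le2e^{-d/20}$. For $d\ge d_0$ we have $Cd^2e^{-d/8}\le e^{-d/20}$. A union bound over the particles proves the continuous-time claim.

For a scheme, realize each step in two units of time. In the first, the particle moves along the segment from $x$ to $x-\alpha\nabla f(x)$. In the second, it performs Brownian motion of intensity $s$. The iterates then lie on the path of an Itô process with the stated accumulated noise.

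Take $L\eta_0\le1/2$. At any point $x'$ of the segment,

$$|\nabla f(x')-\nabla f(x)|\le L\eta_0|\nabla f(x)|\le2L\eta_0|\nabla f(x')|.$$

If $x'\in\mathcal B$, Lemma 4.1 gives $\nabla\Psi(x')\cdot\nabla f(x)\ge1-2CL\eta_0$, which is positive for small $\eta_0$. Proposition 4.2 therefore applies as before.

*Part 3.* Apply Theorem 4.3 with the sets $\mathcal W$ and $\Sigma$ of Section 3.1, and with

$$b_0=-\tfrac12,\qquad b_1=H+R-1,\qquad b_2=H+4R+1,\qquad L'=DL,\qquad \rho=1/|\Omega|.$$

By Lemma 3.2, $\Sigma$ is disjoint from $\overline{\mathcal W}$, $f>b_2$ on $\partial\mathcal W$, and $f(\Sigma)\subset[b_1,b_2]$. Since $\mathcal W\subset\{|v|<3,\ p+q<R\}$, we have $\rho|\mathcal W|\le3\cdot2^{-d}$.

To find $\gamma$, condition on $v$ and on the direction of $(y,z)$. The radius $r=|(y,z)|$ has density at most $2d/(2\sqrt R)\le D$. The set $\Sigma$ meets each ray in an interval, possibly empty, on which

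$$\partial_rf\ge2Q/r-\varepsilon_0\ge r-\varepsilon_0\ge1.$$

Hence $\gamma=D$ is allowed. Each particle thus hits $\mathcal T$ by time $t$ with probability at most

$$2e^{-d/20}+eD\sqrt{3L\bar\sigma t}\;2^{-d/2}\le\big(2+\sqrt{\bar\sigma t}\big)e^{-d/20}$$

for $d\ge d_0$. Sum over the particles.

*Part 4.* Let $\varphi_s$, $s\in\mathbb R$, be the flow of $-\nabla f$. It is complete because $\nabla f$ is Lipschitz. A noiseless particle satisfies $x_k(t)=\varphi_{s(t)}(x_k(0))$, where $s(t)=\int_0^ta_k$.

Suppose that $x_k(0)\in\Sigma$. For $s\le0$ we have $f(\varphi_s(x_k(0)))\ge f(x_k(0))>0$. For $s\ge0$ the orbit cannot cross $\mathcal B$, because $\Psi$ strictly decreases along it there by Lemma 4.1. The whole orbit therefore avoids $\mathcal T$, and

$$\mathbb P(\tau<\infty)\le N\nu(\Sigma^c)\le2Ne^{-d/20}.\qquad\square$$
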